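\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\risk}{\mathcal{L}_{\mathcal{D}}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\zero}{\mathbf{0}}

\title{From Zero Padding to Sample Complexity:\\ A Short Proof of the Narrow Teacher Bound for C-RASP}
\author{Claude}
\date{Autonomous unpublished manuscript}

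\begin{document}
\maketitle

\begin{abstract}
Rizvi-Martel, Bhattamishra, Rabusseau and Hahn showed that a random interpolating Transformer of depth $L$ and width $d$, with $Q$ weight values, learns a C-RASP program from $\mathcal{O}(Ld\log Q/\varepsilon)$ examples when a narrow teacher implements that program. We give a self-contained proof in under a page. It consists of two identities for the zero-padding matrix and one counting inequality. We obtain exactly their constant $M_\text{C-RASP}$, and the confidence term improves from $3\log(2/\delta)$ to $\log(1/\delta)$.
\end{abstract}

\section{Introduction}
A small Transformer that solves a task also tells us how easily a large Transformer can learn it. \citet{chiang2022loss} observed that networks drawn at random from those fitting the training data often generalize. \citet{buzaglo2024uniform} proved this for fully connected and convolutional networks whose labels come from a narrow teacher. \citet{rizvi2026narrow} carried the result over to Transformers implementing C-RASP programs, and \citet{henry2026quantitative} have since extended that bound in a study of length generalization.

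The proof in \cite{rizvi2026narrow} has two parts. The first embeds a multi-head teacher in a student through block matrix computations, and then specializes to one head. The second invokes a lemma of \cite{buzaglo2024uniform}, whose proof runs rejection sampling, bounds its data-dependent stopping time, and applies a finite-class bound to the random list of candidates.

This note simplifies both parts. (i) We express the embedding through a single matrix $\J$, which pads a vector with zeros. The early layers commute with $\J$, and $\J^\top$ annihilates the updates of the later layers. (ii) We dispense with the generalization lemma by summing the posterior probabilities of the bad students directly.

The students we count are those of \cite{rizvi2026narrow}, and the idea of counting them is due to \cite{buzaglo2024uniform}. Zero padding and zeroed output projections also appear in the function-preserving expansions of \citet{gesmundo2023composable}. Step (ii) is a standard kind of argument, whose antecedents are listed in Appendix~\ref{sec:previous}. Our contribution is the shorter proof, which uses no outside result.

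\paragraph{Background: C-RASP}
C-RASP \cite{yang2024counting} is a counting variant of the RASP language \cite{weiss2021thinking}. A program assigns Boolean and integer values to the positions of a string using prefix counts, arithmetic, comparisons and logical connectives. Its last Boolean value at the last position decides acceptance. The theorem assumes a teacher for the program, so only the size of that teacher matters below.

\section{Theoretical Contribution}
\paragraph{Problem Setup}
Let $\D$ be a distribution on strings of length at most $T$ over a finite vocabulary $\V$. A teacher $TF_{\theta^*}$ labels each string with $\pm1$, and a student $TF_\theta$ has risk
\[
\risk(TF_\theta):=\mathbb{P}_{\xx\sim\D}\big(TF_\theta(\xx)\ne TF_{\theta^*}(\xx)\big).
\]
Both are single-head softmax Transformers with ReLU MLPs and residual connections. Appendix~\ref{sec:architecture} defines them, and spells out the conventions on the embedding, readout and attention scale that are implicit in the proof of \cite{rizvi2026narrow}.

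\begin{definition}[Quantization]
Fix a set $\Q\subset\R$ that contains $0$ and has at most $Q$ elements. We call a Transformer \emph{$Q$-quantized} when each of its parameters belongs to $\Q$.
\end{definition}

\paragraph{Learning Algorithm}
Let $\Theta$ be the finite set of $Q$-quantized parameter vectors of the student. For a sample $S\sim\D^N$, let $\Theta_S\subseteq\Theta$ consist of those that agree with the teacher on all of $S$. The Guess and Check learner returns a uniform element of $\Theta_S$. Its law $\mathcal{P}_S$ is the uniform prior conditioned on zero training error.

\begin{theorem}[cf.\ Theorem 2.1 of \cite{rizvi2026narrow}]
\label{thm:main}
Suppose that a C-RASP program of depth $n$ with $m$ variables is implemented by a $Q$-quantized single-head teacher of depth $n$ and width $k=2m+c$, where $c$ is an absolute constant. Consider $Q$-quantized single-head students of depth $L\ge n$ and width $d\ge k$, and put
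\[
M=M_\text{C-RASP}:=(1+2n)(d-k)+n(k^2+5kd+2k)+(L-n)k(2d+1).
\]
For all $\varepsilon,\delta\in(0,1)$ and all $N\ge\frac1\varepsilon\big(M\log Q+\log(1/\delta)\big)$,
\[
\mathbb{P}_{S\sim\D^N,\;TF_\theta\sim\mathcal{P}_S}\big(\risk(TF_\theta)<\varepsilon\big)\ge1-\delta.
\]
\end{theorem}

The statement in \cite{rizvi2026narrow} asks for $\delta<\frac15$ and $N\ge\frac1\varepsilon(M\log Q+3\log(2/\delta))$, so it is a special case. Since $M\le9Lkd$, the sample size is $\mathcal{O}(Ld\log Q/\varepsilon)$ for a fixed program and fixed $\delta$.

\begin{example}[Dyck-1]
The program for balanced parentheses used in \cite{rizvi2026narrow} has $n=7$ and $m=9$. With a teacher of width $18+c$, every student with $L\ge7$ and $d\ge18+c$ learns it from $\frac1\varepsilon\big(9(18+c)Ld\log Q+\log(1/\delta)\big)$ examples.
\end{example}

\section{Conclusion and Future Work}
The narrow teacher bound rests on two facts. Prescribing $M$ weights forces the student to compute the teacher's function, and a bad student fits $N$ examples with probability at most $e^{-\varepsilon N}$. Like \cite{rizvi2026narrow}, we work without layer normalization. That operation does not commute with zero padding, and including it under quantization is a natural next step.

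\appendix
\section{Preliminaries}
\subsection{Notation}
Vectors are rows, biases are added to every row of a matrix, and logarithms are natural. A star marks an object belonging to the teacher. The \emph{padding matrix} is
\[
\J:=\begin{bmatrix}\mathbf{I}_k&\zero\end{bmatrix}\in\R^{k\times d}.
\]
Thus $\X\J$ is $\X$ with $d-k$ zero columns appended, $\Y\J^\top$ is the first $k$ columns of $\Y$, and $\J\W$ is the first $k$ rows of $\W$. We have $\J\J^\top=\mathbf{I}_k$. The entrywise ReLU $\phi$ satisfies $\phi(\X\J)=\phi(\X)\J$, because $\phi(0)=0$.

\subsection{Transformer Architecture}
\label{sec:architecture}
\begin{definition}[Layer]
A layer of width $d$ has parameters $\W_Q,\W_K,\W_V,\W_O,\W_1,\W_2\in\R^{d\times d}$ and $\bb_1,\bb_2\in\R^d$. It acts on matrices with one row per position by $f=f_\text{mlp}\circ f_\text{attn}$, where
\begin{align*}
f_\text{attn}(\X)&=\X+\A(\X)\,\X\W_V\W_O,
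\qquad \A(\X)=\operatorname{softmax}\big(\beta\,(\X\W_Q)(\X\W_K)^\top\big),\\
f_\text{mlp}(\X)&=\X+\phi(\X\W_1+\bb_1)\W_2+\bb_2 .
\end{align*}
The softmax is row-wise, with or without a future mask, and $\beta>0$ is a fixed scale.
\end{definition}

The student composes layers $f_1,\dots,f_L$ of width $d$, and the teacher composes layers $f_1^*,\dots,f_n^*$ of width $k$. Head and MLP dimensions equal the width, as in \cite[Corollary B.2]{rizvi2026narrow}. The proof in that paper relies on three further conventions, which we make explicit.
\begin{itemize}
\item \emph{Embedding.} The teacher receives a fixed $k$-dimensional encoding of the string. The student receives the same encoding, with a parameter vector $\uu\in\Q^{d-k}$ appended to every row. This accounts for the $d-k$ embedding constraints in \cite{rizvi2026narrow}.
\item \emph{Readout.} Both networks get their label by applying the same fixed function to the first $k$ columns of their output. The proof in \cite{rizvi2026narrow} concludes once these columns agree.
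\item \emph{Attention.} Both networks use the same mask and the same $\beta$. The architecture in \cite{rizvi2026narrow} is written with a factor $1/\sqrt{d_k}$, where $d_k$ is the head dimension, but its proof matches unscaled scores and so treats this factor as shared.
\end{itemize}
Appendix~\ref{sec:variants} shows how these conventions can be relaxed.

\section{Theoretical Results}
\subsection{Previous Results}
\label{sec:previous}
The lemma of \cite{buzaglo2024uniform} used in \cite{rizvi2026narrow} gives the sample size $\frac1\varepsilon(\log(1/\tilde p)+3\log(2/\delta))$ for $\delta<\frac15$, where $\tilde p<\frac12$ is the prior probability of matching the teacher. Inequality~\eqref{eq:count} below takes its place. That inequality is the Occam calculation of \citet{blumer1987occam}, with each hypothesis weighted by its posterior probability. Such weighting underlies the bounds for a single random hypothesis of \citet{blanchard2006occam} and \citet{maurer2025gibbs}. \citet{madhow2026deep} likewise compare the volumes of good and bad interpolators, for ReLU networks, and obtain the confidence term $\log(1/\delta)$.

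\subsection{Simplified Proof}
\begin{lemma}
\label{lem:copy}
There is a set $G\subseteq\Theta$ with $|G|\ge Q^{-M}|\Theta|$ whose members agree with the teacher on every string.
\end{lemma}

\begin{proof}
Let $G$ consist of the students satisfying the following conditions, in which starred parameters come from the teacher's layer with the same index.
\begin{center}
\begin{tabular}{lll}
\toprule
Where & Condition & Entries fixed\\
\midrule
Input & $\uu=\zero$ & $d-k$\\
\midrule
Each layer $\ell\le n$ & $\J\W_a=\W_a^*\J$ for $a\in\{Q,V,O,1,2\}$ & $5kd$\\
 & $\J\W_K\J^\top=\W_K^*$ & $k^2$\\
 & $\bb_1=\bb_1^*\J,\quad\bb_2=\bb_2^*\J$ & $2d$\\
\midrule
Each layer $\ell>n$ & $\W_O\J^\top=\W_2\J^\top=\zero,\quad\bb_2\J^\top=\zero$ & $k(2d+1)$\\
\bottomrule
\end{tabular}
\end{center}
These conditions set
\[
(d-k)+n(5kd+k^2+2d)+(L-n)k(2d+1)=M
\]
distinct parameters to $0$ or to a teacher parameter. All these values lie in $\Q$, so $|G|=|\Q|^{-M}|\Theta|\ge Q^{-M}|\Theta|$. Now fix a student in $G$.

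\paragraph{Early layers} Let $\ell\le n$, and let $\X$ have $k$ columns. The attention scores satisfy
\[
(\X\J\W_Q)(\X\J\W_K)^\top=\X\W_Q^*(\J\W_K\J^\top)^\top\X^\top=(\X\W_Q^*)(\X\W_K^*)^\top,
\]
so $\A(\X\J)=\A^*(\X)$. In every other term we can move $\J$ to the right:
\begin{align*}
f_\text{attn}(\X\J)&=\big(\X+\A^*(\X)\,\X\W_V^*\W_O^*\big)\J=f_\text{attn}^*(\X)\J,\\
f_\text{mlp}(\X\J)&=\big(\X+\phi(\X\W_1^*+\bb_1^*)\W_2^*+\bb_2^*\big)\J=f_\text{mlp}^*(\X)\J.
\end{align*}
Therefore
\begin{equation}
\label{eq:early}
f_\ell(\X\J)=f_\ell^*(\X)\J .
\end{equation}

\paragraph{Later layers} Let $\ell>n$. Each term added to the residual stream ends in $\W_O$, $\W_2$ or $\bb_2$, so it vanishes when multiplied on the right by $\J^\top$. Hence, for every $\Y$ with $d$ columns,
\begin{equation}
\label{eq:late}
f_\ell(\Y)\J^\top=\Y\J^\top .
\end{equation}

\paragraph{Output} If the teacher's input is $\X$, then the student's is $\X\J$. Applying \eqref{eq:late}, then \eqref{eq:early} and $\J\J^\top=\mathbf{I}_k$, gives
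\[
(f_L\circ\dots\circ f_1)(\X\J)\,\J^\top=(f_n\circ\dots\circ f_1)(\X\J)\,\J^\top=(f_n^*\circ\dots\circ f_1^*)(\X).
\]
The two networks therefore return the same label.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:copy}, $G\subseteq\Theta_S$ for every sample $S$. A fixed $\theta$ of risk at least $\varepsilon$ lies in $\Theta_S$ with probability at most $(1-\varepsilon)^N$. Summing over these $\theta$,
\begin{equation}
\label{eq:count}
\mathbb{P}\big(\risk(TF_\theta)\ge\varepsilon\big)
=\sum_{\theta:\,\risk(TF_\theta)\ge\varepsilon}\mathbb{E}_S\,\frac{\mathbb{I}[\theta\in\Theta_S]}{|\Theta_S|}
\le\frac{|\Theta|}{|G|}(1-\varepsilon)^N
\le Q^Me^{-\varepsilon N}.
\end{equation}
The assumption on $N$ makes the right side at most $\delta$.
\end{proof}

\subsection{Variants of the Model}
\label{sec:variants}
The proof of Theorem~\ref{thm:main} is complete. We record two ways to relax its conventions.

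\paragraph{Sampled embedding and readout}
Suppose the student has a sampled embedding table $\mathbf{E}\in\Q^{|\V|\times d}$, and labels a string by the sign of $\mathbf{y}\mathbf{w}^\top+b$. Here $\mathbf{y}$ is its last output row, and $\mathbf{w}\in\Q^d$ and $b\in\Q$ are also sampled. Let the teacher have the same form at width $k$. Replace $\uu=\zero$ by the conditions $\mathbf{E}=\mathbf{E}^*\J$, $\mathbf{w}=\mathbf{w}^*\J$ and $b=b^*$. The student's input is again $\X\J$, and its readout applies the teacher's to the first $k$ columns. The theorem thus holds with $M+(|\V|+1)d+1$ in place of $M$. A term of order $|\V|d$ also appears in \cite{henry2026quantitative}.

\paragraph{Uniform attention}
C-RASP counts are compiled into uniform attention in \cite{yang2024counting}. Suppose, in the preceding model, that the teacher's attention is uniform, so that we may take $\W_Q^*=\zero$ in every layer. Suppose also that $n\ge1$ and $|\V|\le k-2$, as for Dyck-1.

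All scores in the first $n$ layers now vanish. The two networks may therefore use different scales, and we may drop the conditions on $\W_K$, which saves at least $k^2$ entries. In layer $n$, we weaken the condition on $\W_2$ to $\J\W_2\J^\top=\W_2^*$, which saves $k(d-k)$ more. This still gives $f_n(\X\J)\J^\top=f_n^*(\X)$, which is all that the output step needs from that layer.

The total saving is at least $kd\ge(|\V|+1)d+1$. For these teachers, Theorem~\ref{thm:main} therefore holds with the original $M_\text{C-RASP}$ even when the embedding and readout are sampled and the attention scales are $1/\sqrt{k}$ and $1/\sqrt{d}$.

\end{document}
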